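# Breaks in the Spectrum of Quadratically Constrained Convolution Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the singular values that enter the secular equation for minimizing $\|HGx-b\|$ subject to $\|Gx\|^2\le c$, where $H$ and $G$ are the full convolution matrices of a nonzero real filter $h$ and a nonzero real input $g$. If $h*g$ has $L+1\ge2$ entries, we show that the ratio of two consecutive singular values is at most $1600L^2$, whatever the coefficients and the number of unknowns. The exponent 2 is best possible. Conversely, for every input, every list of positive singular values is produced by some filter. For a fixed input and number of unknowns, the filter length needed to produce all spectra of condition number at most $K$ grows linearly in $K$. The converse rests on an extension of Landau's inverse eigenvalue theorem from real symmetric Toeplitz matrices to pencils with an arbitrary positive definite Toeplitz second member.

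## 1 Introduction

The problem considered here is the single channel filter design problem of Chan, Olkin and Cooley [COC],

$$\text{minimize}\ \ \|HGx-b\|^2\qquad\text{subject to}\ \ \|Gx\|^2\le c. \tag{1}$$

The matrices $G\in R^{p\times n}$ and $H\in R^{m\times p}$, with $2\le n\le p\le m$, represent full (zero padded) convolution with nonzero real sequences $g$ and $h$. We put $L=m-n$, so that $h*g$ has $L+1$ entries. All norms are Euclidean.

Let $G=QR$, let $HQ=U\,\mathrm{diag}(\sigma_i)V^T$ with $\sigma_1\ge\dots\ge\sigma_n>0$, and let $\tilde b=U^Tb$. When the constraint is active, its multiplier solves the secular equation

$$\sum_{i=1}^n\frac{\sigma_i^2\tilde b_i^2}{(\sigma_i^2+\lambda)^2}=c. \tag{2}$$

The multiplier estimate of [COC] is derived from the assumption $\sigma_n\ll\sigma_{n-1}$. The measured spectrum in that paper, however, shows no such separation. We call $\sigma_i/\sigma_{i+1}$ a *break* and ask: how large a break can convolution produce, and does it restrict (2) in any other way?

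We prove that every break satisfies

$$\frac{\sigma_i}{\sigma_{i+1}}\le\cot\frac{\pi}{2m}\,\cot\frac{\pi}{2p}\qquad\text{and, if }L\ge1,\qquad\frac{\sigma_i}{\sigma_{i+1}}\le1600L^2 .$$

We also prove that length is the only obstruction. For any $g\neq0$, any positive list $\sigma=(\sigma_1,\dots,\sigma_n)$ is produced by some $h$ as soon as $m\ge\frac\pi2p^2\|\sigma\|/\sigma_n$.

The numbers $\sigma_i^2$ are the eigenvalues of the banded Toeplitz pencil

$$T-\lambda S,\qquad T=(HG)^THG,\quad S=G^TG. \tag{3}$$

For fixed symbols and $n\to\infty$, the eigenvalue distribution of such pencils is known [Ser], as is the behavior of the extreme eigenvalues when $S=I$ [Par]. These asymptotic results are not uniform in the filter. The displacement rank bounds of [BT] go in the other direction, since they force singular values to decay. Our inequalities are closer in spirit to the universal bound on consecutive membrane eigenvalues in [PPW]. For $n=2$ the first one follows from Fejér's inequality for nonnegative trigonometric polynomials [Fej]. We know of no earlier bound that depends on $L$ alone.

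The closest earlier work on the converse is Landau's theorem that every real spectrum belongs to a real symmetric Toeplitz matrix [Lan]. It builds on [DG] and is proved by topological degree. It covers the case $S=I$, such as an impulse input, and in that case the matching of a Toeplitz matrix by a finite sequence is studied in [Ste]. A general input cannot simply be reduced to this case, because the congruence that takes $S$ to $I$ does not preserve Toeplitz structure. We solve the problem for every $S$ by minimizing an explicit function over a polytope, without using Landau's theorem.

Section 2 proves the two bounds on a break. Section 3 solves the inverse eigenvalue problem for pencils, and section 4 turns its solution into a filter of bounded length. Examples, including those that show sharpness, appear in section 5, and section 6 concludes.

## 2 Bounds For A Break

We identify vectors with polynomials. Let $\mathcal P_k$ be the complex polynomials of degree less than $k$. Integrals are over the unit circle with total measure 1, so $\|y\|^2=\int|y|^2$. With $f=hg$, the quadratic forms in (3) are

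$$T(x)=\|fx\|^2,\qquad S(x)=\|gx\|^2,\qquad x\in\mathcal P_n.$$

This section does not use the fact that $g$ divides $f$.

We need two standard facts. First, if $u_1,\dots,u_r\in\mathcal P_m$ are orthonormal, Bessel's inequality gives

$$\sum_j|u_j(a)|^2\le m\qquad(|a|=1). \tag{4}$$

Second, for $l\in\mathcal P_2$ with $\|l\|=1$, the form $\|ly\|^2$ is tridiagonal Toeplitz. Its known eigenvalues give

$$\Big(1-\cos\frac\pi m\Big)\|y\|^2\le\|ly\|^2\le\Big(1+\cos\frac\pi m\Big)\|y\|^2\qquad(y\in\mathcal P_{m-1}). \tag{5}$$

In particular,

$$\|y\|\le\frac m2\|(z-a)y\|\qquad(y\in\mathcal P_{m-1},\ |a|=1). \tag{6}$$

The first bound comes from restricting the pencil to hyperplanes $l\mathcal P_{n-1}$.

**Lemma 2.1** *Let $M$ be a Hermitian Toeplitz form on $\mathcal P_n$ with a one-dimensional null space and $\nu\ge1$ positive eigenvalues. For some nonzero $l\in\mathcal P_2$, its restriction to $l\mathcal P_{n-1}$ has at most $\nu-1$ positive eigenvalues.*

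**Proof.** For $l=\alpha+\beta z$ put $l^\#=\bar\beta+\bar\alpha z$. On the circle $l^\#=z\bar l$. Since $M(x,y)=\int x\bar y\,\omega$ for a real trigonometric polynomial $\omega$,

$$M(l'w,l^\#y)=M(lw,l'^\#y)\qquad(l,l'\in\mathcal P_2,\ \ w,y\in\mathcal P_{n-1}).$$

Every nonzero element of $\mathcal P_n$ is a product of $n-1$ factors from $\mathcal P_2$, constants being allowed. The factors are unique up to order and scaling. Write the null vector as $v=l_1\cdots l_{n-1}$. Form $x_j$ by replacing $l_j$ with a factor not proportional to it. Then $x_j$ is not a null vector, and the identity shows that its $M$-orthogonal complement is

$$x_j^\perp=l_j^\#\mathcal P_{n-1}.$$

Suppose $M(x_j,x_j)\ge0$ for some $j$. If $x_j^\perp$ contained a positive definite subspace $P$ of dimension $\nu$, then $M$ would be negative semidefinite on $P^\perp$, which contains $x_j$. The Cauchy–Schwarz inequality would make $x_j$ orthogonal to $P^\perp$ as well as to $P$, and hence a null vector. So $l=l_j^\#$ has the required property.

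Otherwise $M(x_j,x_j)<0$ for all $j$. Then $x_j^\perp$ contains $v$ but not $x_j$. Thus $l_j^\#$ is a factor of $v$ but not of $x_j$, so it is proportional to $l_j$. It follows that $x_k\in x_j^\perp$ for $k\ne j$. We have found $n-1$ orthogonal negative vectors, which contradicts $\nu\ge1$. □

**Theorem 2.2** *For $1\le i<n$,*

$$\frac{\sigma_i}{\sigma_{i+1}}\le\cot\frac{\pi}{2m}\,\cot\frac{\pi}{2p}\le\frac{4mp}{\pi^2}.$$

**Proof.** Let $\Gamma(T)$ be the maximum of $T(l'y)/T(ly)$ over unit vectors $l,l'\in\mathcal P_2$ and $y\in\mathcal P_{n-1}$. By (5), $\Gamma(T)\le\cot^2(\pi/2m)$ and $\Gamma(S)\le\cot^2(\pi/2p)$. It therefore suffices to prove

$$\lambda_i\le\Gamma(T)\Gamma(S)\lambda_{i+1}$$

for the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of any pencil of real positive definite Toeplitz matrices.

We may assume that the eigenvalues are simple. Indeed, both sides are continuous in $T$, and the discriminant of $\det(T-\lambda S)$ is a nonzero polynomial in $T$ by Theorem 3.3, whose proof does not use this section.

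Let $\mu_1(l)\ge\dots\ge\mu_{n-1}(l)$ be the eigenvalues of the pencil restricted to $l\mathcal P_{n-1}$. Apply Lemma 2.1 to $T-\lambda_{i+1}S$, with $\nu=i$, and to $\lambda_iS-T$, with $\nu=n-i$. This gives unit vectors $l,l'$ with

$$\mu_i(l)\le\lambda_{i+1},\qquad\mu_i(l')\ge\lambda_i.$$

The Rayleigh quotient at $l'y$ is at most $\Gamma(T)\Gamma(S)$ times the one at $ly$. Hence $\mu_i(l')\le\Gamma(T)\Gamma(S)\mu_i(l)$ by the minimax principle. □

This bound grows with $n$ even when $g$ and $h$ are fixed. To remove the growth, we exchange two linear factors whose zeros are only $O(L/m)$ apart.

**Theorem 2.3** *If $L\ge1$, then $\sigma_i/\sigma_{i+1}\le1600L^2$ for all $n$ and all $1\le i<n$.*

**Proof.** Put $R=\sigma_i/\sigma_{i+1}$. We may assume $R\ge7$ and, by Theorem 2.2, $m>2L$.

Choose eigenvectors $x_j$ so that $\{gx_j\}$ and $\{fx_j/\sigma_j\}$ are both orthonormal in $\mathcal P_m$. Let $V$ be spanned by the $x_j$ with $j>i$, and $W$ by the rest. On the circle define

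$$\phi=\sum_{j>i}|gx_j|^2,\qquad\psi=\sum_{j\le i}|fx_j|^2/\sigma_j^2 .$$

Exchanging $f$ and $g$ preserves $R$ and exchanges $\phi$ and $\psi$.

*1. Choice of two points.* Where $|f|\le\sigma_i|g|$, we have $\phi+\psi\le\sum_j|gx_j|^2$. Elsewhere $\phi+\psi\le\sum_j|fx_j|^2/\sigma_j^2$. Thus (4) gives

$$m-\phi-\psi\ge0,\qquad\int(m-\phi-\psi)=m-n=L.$$

Let $Y=\{\phi\ge m/4\}$ and $Z=\{\psi\ge m/4\}$, and let $\Omega$ be the complement of $Y\cup Z$. Then $\Omega$ has measure at most $2L/m<1$, and any arc in $\Omega$ has length at most $\delta=4\pi L/m$. By symmetry we may assume $Z\ne\emptyset$.

Put $t=\max\phi/m\le1$. We claim that there are points $a,a'$ on the circle with

$$a\in Z,\qquad|a-a'|\le\delta,\qquad\phi(a')\ge\frac{tm}4,\qquad\text{and that}\quad t\ge\frac1{4L}. \tag{7}$$

If $Y\neq\emptyset$, take a closest pair $a\in Z$, $a'\in Y$. If $Y=\emptyset$, let $a'$ maximize $\phi$ and let $a$ be a nearest point of $Z$. In this second case the bound on $t$ needs proof. On $Z$, (4) gives

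$$\frac m4|g|^2\le\psi|g|^2\le\frac{m|f|^2}{\sigma_i^2}.$$

Hence $\int_Z|gx_n|^2\le4/R^2\le1/2$, and so $1/2\le\int_\Omega\phi\le2Lt$. This proves (7).

*2. Moving a zero from $a$ to $a'$.* For $v\in V$ put

$$w=-\frac{v(a)|f(a)|^2}{\psi(a)}\sum_{j\le i}\frac{\overline{x_j(a)}}{\sigma_j^2}\,x_j\in W,\qquad x=v+w.$$

Then $x(a)=0$. By (4) and the Cauchy–Schwarz inequality,

$$\|fw\|^2=\frac{|f(a)v(a)|^2}{\psi(a)}\le\frac{m-\psi(a)}{\psi(a)}\|fv\|^2\le3\|fv\|^2. \tag{8}$$

Now let

$$x'=\frac{z-a'}{z-a}\,x=v'+w',\qquad v'\in V,\ w'\in W.$$

The map $v\mapsto v'$ is linear. We can therefore choose $v$, with $\|gv\|=1$, so that $v'$ is a multiple of $\sum_{j>i}\overline{x_j(a')}x_j$, since this imposes only $\dim V-1$ linear conditions. As $x'(a')=0$,

$$\phi(a')\|gv'\|^2=|(gv')(a')|^2=|(gw')(a')|^2\le(m-\phi(a'))\|gw'\|^2 .$$

Consequently

$$\|gx'\|^2\le\frac{m}{\phi(a')}\|gw'\|^2\le\frac4t\,\frac{\|fx'\|^2}{\sigma_i^2}.$$

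By (6), $\|fx'\|\le(1+m\delta/2)\|fx\|$. By (8), $\|fx\|\le2\|fv\|\le2\sigma_{i+1}$. Therefore

$$\|gx'\|\le\frac{4(1+2\pi L)}{R\sqrt t}. \tag{9}$$

*3. A lower bound for $\|gx'\|$.* The arc $I=\{|z-a'|\le1/(2tm)\}$ has measure at most $1/(4tm)$, and $|gv|^2\le\phi\le tm$ everywhere. Thus $gv$ has $L^2$ norm at least $\sqrt3/2$ outside $I$. By (8), $\|gw\|\le\sqrt3/R\le1/4$, so $gx$ has norm at least $1/2$ outside $I$. There we also have $|z-a|\le(1+2tm\delta)|z-a'|$. Hence

$$\|gx'\|\ge\frac1{2(1+8\pi Lt)}.$$

Combining this with (9) and $1/(4L)\le t\le1$ gives

$$R\le8(1+2\pi L)\big(t^{-1/2}+8\pi Lt^{1/2}\big)\le8(1+2\pi)(2+8\pi)L^2<1600L^2.\qquad\square$$

Let $c_u$ be the value of $\|Gx\|^2$ at the unconstrained solution of (1). Case 2 of Theorem 4.2 in [COC] requires $\sigma_{n-1}/\sigma_n\ge\sqrt{c_u/c}-1$. By Theorem 2.3, it can occur in (1) only if $c_u/c\le(1+1600L^2)^2$, however large $n$ is and however ill-conditioned $HQ$ becomes.

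## 3 Toeplitz Pencils With Prescribed Eigenvalues

In this section $S$ is any real symmetric positive definite Toeplitz matrix of order $n$, and all polynomials are real. Given $\lambda_1>\dots>\lambda_n$, we seek a real symmetric Toeplitz $T$ such that $T-\lambda S$ has these eigenvalues.

We start with the classical Cayley change of basis [Ioh]. Define $D$ on $(1+z)\mathcal P_{n-1}$ by $D((1+z)u)=(1-z)u$. For a symmetric bilinear form $T$,

$$T((1-z)u,(1+z)v)+T((1+z)u,(1-z)v)=2T(u,v)-2T(zu,zv).$$

Thus $T$ is Toeplitz if and only if

$$T(Dx,y)+T(x,Dy)=0\qquad\text{for }x,y\in(1+z)\mathcal P_{n-1}. \tag{10}$$

Apply Gram–Schmidt, in the inner product $S$, to $(1-z)^{k-1}(1+z)^{n-k}$ for $k=1,\dots,n$. Call the result $q_1,\dots,q_n$. The map $D$ takes each of the first $n-1$ original polynomials to the next, and $S$ satisfies (10). Hence

$$Dq_k=\beta_kq_{k+1}-\beta_{k-1}q_{k-1},\qquad\beta_k>0\quad(1\le k<n),$$

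where the last term is absent for $k=1$.

Let $V_k$ have the ordered basis $\dots,q_{k-2},q_k$, and let $V_0=\{0\}$. The dimension of $V_k$ is $r_k=\lceil k/2\rceil$. Write $e_k$ for its last coordinate vector. The matrix of $D:V_k\to V_{k+1}$ is

$$D_1=(\beta_1),\qquad D_k=\begin{pmatrix}-D_{k-1}^T\\ \beta_ke_k^T\end{pmatrix}. \tag{11}$$

Our unknowns are the eigenvalues $\theta_{k,1},\dots,\theta_{k,r_k}$ of the pencil restricted to $V_k$. We call them *row $k$* and put

$$\Delta_k(s)=\prod_i(s-\theta_{k,i}),\qquad\Delta_0=\Delta_{-1}=1.$$

The top two rows are fixed by the data:

$$\theta_{n,i}=\lambda_{2i-1},\qquad\theta_{n-1,i}=\lambda_{2i}.$$

The remaining entries are *free*. They range over the compact polytope $\Pi$ defined by

$$\theta_{k+2,i+1}\le\theta_{k,i}\le\theta_{k+1,i}\qquad(1\le k\le n-2,\ \ 1\le i\le r_k). \tag{12}$$

A point is *interior* if all these inequalities are strict. Choosing midpoints for $k=n-2,\dots,1$ in turn gives such a point. At an interior point, any three consecutive rows form a chain

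$$\theta_{k+2,1}>\theta_{k+1,1}>\theta_{k,1}>\theta_{k+2,2}>\theta_{k+1,2}>\cdots. \tag{13}$$

We first find equations that suffice to produce $T$.

**Lemma 3.1** *Suppose that an interior point satisfies*

$$\beta_{k+1}^2\Delta_{k+2}(\theta)\Delta_{k-1}(\theta)^2+\beta_k^2\Delta_{k+1}(\theta)^2\Delta_{k-2}(\theta)=0 \tag{14}$$

*at every free entry $\theta=\theta_{k,i}$. Then the required $T$ exists.*

**Proof.** We construct symmetric matrices $X_k$ with characteristic polynomials $\Delta_k$, such that $X_k$ is the leading block of $X_{k+2}$ and

$$X_{k+1}D_k-D_kX_k=e_{k+1}w_k^T \tag{15}$$

for some vector $w_k$. Start with $X_1=(\theta_{1,1})$ and $X_2=(\theta_{2,1})$. Given $X_1,\dots,X_{k+1}$, put

$$X_{k+2}=\begin{pmatrix}X_k&-w_k/\beta_{k+1}\\-w_k^T/\beta_{k+1}&\alpha\end{pmatrix},$$

where $\alpha$ makes the trace equal to the sum of row $k+2$. By (11) and (15), the first $r_k$ rows of $X_{k+2}D_{k+1}-D_{k+1}X_{k+1}$ are

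$$-X_kD_k^T-w_ke_{k+1}^T+D_k^TX_{k+1}=0.$$

So (15) holds at the next index.

Let $v$ be a unit eigenvector of $X_k$ with eigenvalue $\theta$. By (15),

$$D_kv=(w_k^Tv)(X_{k+1}-\theta I)^{-1}e_{k+1}.$$

Taking last components and using Cramer's rule gives

$$\beta_ke_k^Tv=-(w_k^Tv)\frac{\Delta_{k-1}(\theta)}{\Delta_{k+1}(\theta)}.$$

The residue of $e_k^T(sI-X_k)^{-1}e_k$ at $\theta$ is $(e_k^Tv)^2=\Delta_{k-2}(\theta)/\Delta_k'(\theta)$. Expanding the bordered determinant and using (14),

$$\det(\theta I-X_{k+2})=-\frac{(w_k^Tv)^2\Delta_k'(\theta)}{\beta_{k+1}^2}=-\frac{\beta_k^2\Delta_{k+1}(\theta)^2\Delta_{k-2}(\theta)}{\beta_{k+1}^2\Delta_{k-1}(\theta)^2}=\Delta_{k+2}(\theta).$$

The polynomial $\det(sI-X_{k+2})-\Delta_{k+2}(s)$ has degree less than $r_k$ by the choice of $\alpha$. It has $r_k$ distinct zeros, so it vanishes. This completes the induction.

Let $T$ be the form with matrix $X_n\oplus X_{n-1}$ on $V_n\oplus V_{n-1}$. Its eigenvalues relative to $S$ are the $\lambda_j$. The domain of $D$ is $V_{n-1}\oplus V_{n-2}$. If $x$ and $y$ lie in the same summand, both terms of (10) vanish. If $x\in V_{n-1}$ and $y\in V_{n-2}\subset V_n$, their sum is

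$$y^T(X_nD_{n-1}-D_{n-1}X_{n-1})x=0$$

by (11) and (15). Hence $T$ is Toeplitz. □

We solve (14) by reading it as an equilibrium condition, a device familiar from Stieltjes' treatment of the zeros of orthogonal polynomials. Let $\eta(s)=s\log|s|-s$, with $\eta(0)=0$, and define the continuous function

$$E=\sum_{k=1}^{n-2}\Big[2\sum_{i,j}\eta(\theta_{k+1,j}-\theta_{k,i})-\sum_{i,j}\eta(\theta_{k+2,j}-\theta_{k,i})+2\log\frac{\beta_{k+1}}{\beta_k}\sum_i\theta_{k,i}\Big].$$

For a free entry $\theta=\theta_{k,i}$ that differs from all entries of rows $k\pm1$ and $k\pm2$,

$$\frac{\partial E}{\partial\theta_{k,i}}=\log\left|\frac{\beta_{k+1}^2\Delta_{k+2}(\theta)\Delta_{k-1}(\theta)^2}{\beta_k^2\Delta_{k+1}(\theta)^2\Delta_{k-2}(\theta)}\right|. \tag{16}$$

Because $E$ has interactions of both signs, its behavior at the boundary needs care.

**Lemma 3.2** *Every local minimizer of $E$ on $\Pi$ is interior.*

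**Proof.** Consider a point where (12) contains an equality. Let $a$ be the least $k$ for which this happens, say at the index $i$, and put $t=\theta_{a,i}$. Write

$$[s,u]=\theta_{a+s+2u,\;i+u}\qquad(s,u\ge0,\ \ s+2u\le n-a),$$

and call $s+2u$ the *level* of this entry. These entries are nondecreasing in $s$ and nonincreasing in $u$. In particular,

$$[s-1,u]\le[s,u]\le[s,u-1]\qquad(s,u\ge1). \tag{17}$$

By the minimality of $a$, no other entry in a row $k\ge a-2$ equals $t$. Indeed, an entry with second index less than $i$ is at least $\theta_{a-2,i-1}>t$. An entry $\theta_{k,i+u}$ with $u\ge0$ and $k<a+2u$ is at most $\theta_{k-2u,i}\le\theta_{a-1,i}<t$.

Let $\nu_j$ count the entries $[s,u]$ of level $j$ that differ from $t$, with $\nu_j=0$ for $j\le0$. For $-2\le j\le n-a$, row $a+j$ then contains $t$ exactly $\lfloor j/2\rfloor+1-\nu_j$ times.

Suppose a single free entry of level $j$ is moved from $t$ to $t+\xi$. By (16), the derivative of $E$ in that entry is $\kappa_j\log|\xi|+O(1)$, where

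$$\kappa_j=-\nu_{j+2}+2\nu_{j+1}-2\nu_{j-1}+\nu_{j-2}.$$

So a small increase lowers $E$ if $\kappa_j>0$, and a small decrease lowers $E$ if $\kappa_j<0$. By the preceding description of the other entries, a free entry $[s,0]=t$ can be increased within $\Pi$ whenever $[s+1,0]>t$. Likewise, a free entry $[0,u]=t$ can be decreased whenever $[0,u+1]<t$.

Now let $j\ge1$ be the first level with $\nu_j>0$. It exists because the entries of the top two rows are distinct. By (17), the only entries of level $j$ that can differ from $t$ are $[j,0]$ and, for even $j$, $[0,j/2]$.

*Case 1: $j$ is even and $[0,j/2]<t$.* Then $\kappa_{j-2}=-\nu_j<0$, and decreasing $[0,j/2-1]$ lowers $E$.

In the remaining cases $[j,0]>t$ and $\nu_j=1$. Levels $j-1$ and $j$ together contain $t$ exactly $j$ times. If $a+j=n$, then $j\ge2$, and the top two rows would have a repeated entry. Hence $a+j<n$, and the entries of level $j-1$ are free. At level $j+1$ we have $[j+1,0]>t$. By (17), the only other entry of that level that can differ from $t$ is $[0,(j+1)/2]$, for odd $j$.

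*Case 2: $\nu_{j+1}=1$.* Then $\kappa_{j-1}=1$, and increasing $[j-1,0]$ lowers $E$.

*Case 3: $\nu_{j+1}=2$.* Then $j=2u+1$ and $[0,u+1]<t$. Here $u\ge1$, since otherwise both inequalities at $\theta_{a,i}$ would be strict.

For small $\tau>0$, move $[2u,0]$ to $t+\tau$ and $[0,u]$ to $t-\tau$. These entries lie in the same row, so no term of $E$ couples them and the linear terms cancel. Their interactions with entries equal to $t$ cancel because $\eta$ is odd. All their other interactions are smooth and cancel to first order. Thus $E$ changes by $O(\tau^2)$.

Next move $[0,u-1]$ to $t-\xi$, with $0<\xi\le\tau/2$. The point stays in $\Pi$. Since $\kappa_{2u-2}=0$ before the first move, the derivative of $E$ in this entry is now

$$\log(\tau+\xi)+\log(\tau-\xi)-2\log\xi+O(1),$$

uniformly for small $\tau$. It is at least 1 for $\xi\le\epsilon\tau$, where $\epsilon>0$ does not depend on $\tau$. Taking $\xi=\epsilon\tau$, the total change in $E$ is at most $-\epsilon\tau+O(\tau^2)<0$. □

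**Theorem 3.3** *For every real symmetric positive definite Toeplitz matrix $S$ and all real $\lambda_1\ge\dots\ge\lambda_n$, there is a real symmetric Toeplitz matrix $T$ such that $T-\lambda S$ has eigenvalues $\lambda_1,\dots,\lambda_n$.*

**Proof.** Suppose first that the $\lambda_j$ are distinct. A minimizer of $E$ on $\Pi$ is interior by Lemma 3.2, so (16) vanishes there. By (13), $\Delta_{k+2}$ has $i$ zeros above $\theta_{k,i}$, while $\Delta_{k-2}$ has $i-1$. Their values at $\theta_{k,i}$ therefore have opposite signs, which gives (14). Lemma 3.1 now supplies $T$. (For $n=2$ there are no free entries, and that lemma applies directly.)

Since $\lambda_nS\preceq T\preceq\lambda_1S$, repeated eigenvalues follow by approximation and compactness. □

## 4 The Length Of The Filter

It remains to write $T$ in the form (3). The length that suffices does not depend on the coefficients of $g$, even if $g$ has zeros on the unit circle.

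**Theorem 4.1** *Let $g\neq0$ be any real input, with convolution matrix $G\in R^{p\times n}$. Let $\sigma_1\ge\dots\ge\sigma_n>0$, and suppose*

$$m\ge\frac\pi2\,p^2\,\frac{\|\sigma\|}{\sigma_n}.$$

*Then there is a real filter $h$ with $m-p+1$ entries for which $HQ$ has singular values $\sigma_1,\dots,\sigma_n$.*

**Proof.** Let $T$ be given by Theorem 3.3 for $S=G^TG$ and $\lambda_j=\sigma_j^2$. Regard $T$ as the linear functional on cosine polynomials of degree less than $n$ for which $T[\,|x|^2]=x^TTx$ for real $x$.

Consider the functionals $q\mapsto\int q|hg|^2$ with real $h\in\mathcal P_{m-p+1}$. They form a convex cone by the Fejér–Riesz theorem [Fej], which says that each nonnegative cosine polynomial is $|h|^2$ for a real polynomial $h$ of the same degree. The cone is closed because $\|hg\|$ is a norm on $h$. We must show that it contains $T$. By separation, it suffices to prove $T[q]\ge0$ whenever

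$$\int q|hg|^2\ge0\qquad\text{for all real }h\in\mathcal P_{m-p+1}. \tag{18}$$

The form in (18) has a real symmetric matrix, so the inequality also holds for complex $h$.

Let $x_j$ be real $S$-orthonormal eigenvectors of the pencil, and put $k=\sum_j|x_j|^2$. Then $T[k]=\|\sigma\|^2$. On the circle,

$$k>0,\qquad|y|^2\le k\,\|gy\|^2\quad(y\in\mathcal P_n).$$

Let $\mu=-\min q/k$, with the minimum attained at the point $a$. By the Fejér–Riesz theorem, $q+\mu k=|x|^2$ and $k=|e|^2$ with real $x,e\in\mathcal P_n$, and $x(a)=0$. Therefore

$$T[q]=x^TTx-\mu\|\sigma\|^2\ge\sigma_n^2\|gx\|^2-\mu\|\sigma\|^2. \tag{19}$$

Put $y=x/(z-a)$. Inequality (6), with $p$ in place of $m$, gives $\|gy\|\le\frac p2\|gx\|$. Hence $|x|^2\le\frac{p^2}4\|gx\|^2|z-a|^2|e|^2$ on the circle. Inserting this in (18),

$$\mu\|egh\|^2\le\frac{p^2}4\|gx\|^2\,\|(z-a)egh\|^2 .$$

As $h$ varies, the polynomials $egh$ form a subspace of $\mathcal P_m$ of dimension $m-p+1$. The tridiagonal form $\|(z-a)u\|^2$ on $\mathcal P_m$ has eigenvalues $4\sin^2\frac{j\pi}{2m+2}$, $1\le j\le m$. Our subspace meets the span of its first $p$ eigenvectors nontrivially. So some $h\ne0$ satisfies $\|(z-a)egh\|\le\frac{\pi p}m\|egh\|$, and

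$$\mu\le\Big(\frac{\pi p^2}{2m}\Big)^2\|gx\|^2\le\frac{\sigma_n^2}{\|\sigma\|^2}\|gx\|^2.$$

Now (19) gives $T[q]\ge0$. □

**Corollary 4.2** *Fix $n$ and a real input $g\ne0$. Every secular equation (2) with positive $\sigma_i$ comes from a problem (1) with this input. For $K\ge1$, the least $m$ for which every positive spectrum with $\sigma_1/\sigma_n\le K$ is attained satisfies*

$$\frac{\pi^2}{4p}\,K\le m\le\Big\lceil\frac\pi2\,p^2\sqrt n\,K\Big\rceil.$$

**Proof.** Take $h$ from Theorem 4.1 and $b=U\tilde b$. The upper bound follows from $\|\sigma\|\le\sqrt n\,\sigma_1$. For the lower bound, apply Theorem 2.2 to the spectrum $(K,\dots,K,1)$. □

## 5 Examples

The examples in this section are exact calculations. For $n=2$, the eigenvectors of (3) are $1\pm z$, so the singular values are $\|(1\pm z)f\|/\|(1\pm z)g\|$.

*Equality in Theorem 2.2.* Take $n=p=2$ and $g=1$. Let $h$ be Fejér's extremal filter, with entries $\sin(k\pi/m)$ for $1\le k<m$. Then $\sigma_{1,2}^2=\|h\|^2(1\pm\cos\frac\pi m)$. The break is $\cot(\pi/2m)$, so the first bound of the theorem is attained for every $m$.

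*The exponent in Theorem 2.3.* Take $n=2$, let $N$ be even, and let $u(z)=1+z+\dots+z^{N-1}$. Put

$$g=u(z)^2,\qquad h=(1-z)^2u(-z)^2,\qquad L=4N-2.$$

Then $f(-z)=(1-z^N)^2g(z)$, and summing squares of coefficients gives

$$\|g\|^2=\frac{2N^3+N}3,\qquad\|(1-z)g\|^2=2N,$$

$$\|f\|^2=\frac{8N^3+10N}3,\qquad\|(1+z)f\|^2=20N.$$

Since $\|(1+z)y\|^2+\|(1-z)y\|^2=4\|y\|^2$,

$$\Big(\frac{\sigma_1}{\sigma_2}\Big)^2=\frac{8N^2-5}{15}\cdot\frac{4N^2-1}3\ge\frac{L^4}{360}.$$

Breaks larger than $L^2/19$ therefore occur for arbitrarily large $L$.

*A prescribed spectrum.* Take $n=3$, $g=1+z$ and $(\lambda_1,\lambda_2,\lambda_3)=(11,8,1)$. Then $\beta_1^2=1/5$ and $\beta_2^2=4/5$. The polytope is the interval $1\le\theta\le8$, and (14) reads

$$4(\theta-11)(\theta-1)+(\theta-8)^2=0.$$

Its root in this interval is $\theta=2$. The resulting $T$ has first row $(46,-1,-34)/5$, while $S$ has first row $(2,1,0)$.

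## 6 Conclusions

For real single channel convolution, the largest possible break in the spectrum of $HQ$ is of order $L^2$, uniformly in the number of weights. Adding weights may make the problem arbitrarily ill-conditioned, but it cannot isolate the smallest singular value by an arbitrarily large factor. These are worst case bounds. For the dimensions $m=382$ and $p=255$ in [COC], Theorem 2.2 still permits a break of about $4\times10^4$, so it does not by itself account for the smoothness of that measured spectrum.

If the filter length is free, convolution places no restriction on the secular equation, whatever the input. Any example of the form (2) on which a root-finder or a multiplier estimate performs badly therefore also occurs in problem (1).

We have not tried to optimize the constant 1600. The bounds of Corollary 4.2 agree in their dependence on $K$, but the best dependence on $n$ and $p$ remains open.

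## References

[BT] B. Beckermann and A. Townsend (2017), *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl. 38, 1227–1248.

[COC] T.F. Chan, J.A. Olkin and D.W. Cooley (1989), *Solving quadratically constrained least squares using black box unconstrained solvers*, report, UCLA and SRI International.

[DG] P. Delsarte and Y. Genin (1984), *Spectral properties of finite Toeplitz matrices*, Lecture Notes in Control and Inform. Sci. 58, Springer, 194–213.

[Fej] L. Fejér (1916), *Über trigonometrische Polynome*, J. Reine Angew. Math. 146, 53–82.

[Ioh] I.S. Iohvidov (1982), *Hankel and Toeplitz Matrices and Forms*, Birkhäuser, Boston.

[Lan] H.J. Landau (1994), *The inverse eigenvalue problem for real symmetric Toeplitz matrices*, J. Amer. Math. Soc. 7, 749–767.

[Par] S.V. Parter (1961), *On the extreme eigenvalues of Toeplitz matrices*, Trans. Amer. Math. Soc. 100, 263–276.

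[PPW] L.E. Payne, G. Pólya and H.F. Weinberger (1956), *On the ratio of consecutive eigenvalues*, J. Math. and Phys. 35, 289–298.

[Ser] S. Serra Capizzano (1998), *An ergodic theorem for classes of preconditioned matrices*, Linear Algebra Appl. 282, 161–183.

[Ste] A.O. Steinhardt (1988), *Correlation matching by finite length sequences*, IEEE Trans. Acoust. Speech Signal Process. 36, 545–559.
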